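# Fixed-$b$ Subsampling: Sharp Error Rates for P-value Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Politis (2013) found the limiting null distribution of the subsampling p-value when the window width is a fixed fraction $b$ of the sample size $n$. They used it to calibrate confidence sets, and left the order of the approximation error open. We determine this order for smooth functions of means of weakly dependent time series, which may be nonlinear and non-Gaussian, under a Cramér condition. Two rates appear. Away from an explicit finite set of points, the error in the distribution function has exact order $n^{-1}$. The largest error over all points is $n^{-1/2+o(1)}$, and it is never below a constant multiple of $n^{-1/2}$. Consequently, the calibrated symmetric confidence interval has coverage error $O(n^{-1})$ at all but finitely many of the levels it can attain.

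## 1 Introduction

Subsampling [Politis and Romano (1994)] approximates the distribution of an estimator by recomputing it on every window of $l$ consecutive observations in a series of length $n$. Its classical justification requires $l/n\to0$, and the resulting limit does not reflect the width actually used. Building on Kiefer and Vogelsang (2005), Shao and Politis (2013) held $b=l/n$ fixed instead. Their Theorem 1 shows that the null distribution function $F_{n,l}$ of the subsampling p-value converges weakly to a nonuniform limit $F_b$, whose quantiles can be used for calibration. In their Section 5.1 they asked for the order of
$$\sup_{0\le x\le1}|F_{n,l}(x)-F_b(x)|.\tag{1}$$

Later work on this p-value has concerned the limit itself. Volgushev and Shao (2014) extended the limit theorem to a broad class of functionals. Huang and Shao (2016) showed that $F_b$ has an atom at zero, which bounds the attainable coverage. We know of no earlier rate of convergence.

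More is known for studentized statistics. In the Gaussian location model, Jansson (2004), Sun et al. (2008) and Zhang and Shao (2013) obtained errors of order $n^{-1}$, with a logarithmic factor in the first paper. For non-Gaussian linear processes, Gonçalves and Vogelsang (2011) obtained a bound slower than $n^{-1/2}$. These results concern ratios of quadratic forms. The p-value is a discontinuous statistic, namely the fraction of time that a moving sum spends beyond a random threshold.

In this article we show that (1) is $n^{-1/2+o(1)}$, and that the error has exact order $n^{-1}$ away from a finite set. Thus the rate known for Gaussian studentized means holds for calibrated subsampling, without Gaussianity and for nonlinear estimators. The same two rates occur in Sparre Andersen's arcsine law [Feller (1971), Chapter XII], where they can be read off an exact formula. Our proof has no such formula to work with. It treats the low frequencies of the characteristic function by sampling windows at random, and the high frequencies by a random change of the time axis.

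Several ingredients come from earlier work. Our Cramér condition is a form of that of Götze and Hipp (1983), written with the coupling of Wu (2005). Conditioning on the innovations near block ends follows Berkes et al. (2014) and Jirak (2016). The cancellation of odd Edgeworth terms for symmetric intervals is classical [Hall (1988)]. The time change is in the spirit of the stratification method [Davydov et al. (1998)], and choosing the approximation according to the frequency is an idea used by Fournier and Printems (2010).

Section 2 explains the results for the mean. Section 3 states the theorems for a finite dimensional parameter. Section 4 lists what remains open, and Section 5 contains the proofs.

## 2 Inference for the mean

Let $X_1,\dots,X_n$ come from a univariate stationary series with mean $\mu$. Put $N=n-l+1$, and let $\bar X_{j+1,j+l}$ be the average of $X_{j+1},\dots,X_{j+l}$. The symmetric p-value and its fixed-$b$ limit are
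$$p_{n,l}=\frac1N\sum_{j=0}^{N-1}\mathbf 1\{\sqrt n|\bar X_n-\mu|\le\sqrt l|\bar X_{j+1,j+l}-\bar X_n|\},$$
$$G_b=\frac1{1-b}\int_0^{1-b}\mathbf 1\{|W(1)|\le|W(t+b)-W(t)-bW(1)|/\sqrt b\}\,dt,$$
where $W$ is a Brownian motion. The calibrated interval retains the values of $\mu$ for which $p_{n,l}$ is at least the $\alpha$ quantile of $G_b$. We describe informally where the two rates come from.

The p-value takes no value in $(0,1/N)$, whereas $G_b$ gives this interval a probability of order at least $n^{-1/2}$. So (1) cannot be of smaller order, whatever the distribution of the data.

At most other points the situation is better. Write the indices $j$ in rows of length $l$, and count the nonzero indicators in each column. Suppose the count equals $v_1$ along one run of columns and $v_2\ne v_1$ along another. Lengthening the first run by $u$ and shortening the second by $u$ changes $Np_{n,l}$ by $(v_1-v_2)u$. The likelihood varies slowly with $u$, and this makes the distribution of the p-value regular.

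The argument fails when columns of equal height nearly all have the same count. With $R=\lfloor1/b\rfloor$ and $r=1-Rb$, the p-value is then close to the finite set
$$\mathcal E(b)=\Big\{\frac{ir+i'(b-r)}{1-b}:\ i=0,\dots,R,\ \ i'=0,\dots,R-1\Big\}.\tag{2}$$
This set contains $0$ and $1$. For example, $\mathcal E(0.1)=\{0,1/9,\dots,1\}$. For $b=0.1$, Table 1 of Shao and Politis (2013) gives 5% and 10% quantiles of about $0.017$ and $0.063$, both strictly between $0$ and $1/9$.

## 3 Finite dimensional parameter

Let $X_t=H(\dots,\varepsilon_{t-1},\varepsilon_t,\varepsilon_{t+1},\dots)\in\mathbb R^d$, where the $\varepsilon_t$ are iid. Write $\mu=EX_0$ and $\Sigma=\sum_t\operatorname{cov}(X_0,X_t)$. The parameter is $\theta=T(\mu)\in\mathbb R^k$, with estimators $\hat\theta_n=T(\bar X_n)$ and $\hat\theta_{j+1,j+l}=T(\bar X_{j+1,j+l})$. For an arbitrary norm $\|\cdot\|$ on $\mathbb R^k$, the p-value at the true parameter is
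$$p_{n,l}=\frac1N\sum_{j=0}^{N-1}\mathbf 1\{\sqrt n\|\hat\theta_n-\theta\|\le\sqrt l\|\hat\theta_{j+1,j+l}-\hat\theta_n\|\}.\tag{3}$$

Let $X_t'$ be obtained from $X_t$ by replacing $\varepsilon_0$ with an independent copy, and put $D=\sum_t(X_t-X_t')$. Let $|\cdot|$ be the Euclidean norm and $d_m=E|X_0-E(X_0\mid\varepsilon_{-m},\dots,\varepsilon_m)|^2$. We make three assumptions.

**(B.1)** For every $q\ge1$, $E|X_0|^q<\infty$ and $d_m=O(m^{-q})$.

**(B.2)** $\limsup_{|u|\to\infty}|Ee^{\mathrm iu'D}|<1$.

**(B.3)** $T$ is measurable and four times continuously differentiable near $\mu$, and its Jacobian matrix $J$ at $\mu$ has rank $k$.

They force $\Sigma$ to be positive definite; see Section 5.1. Let $W$ be a Brownian motion with covariance $\Sigma$, and put
$$Y_b(t)=\frac{J\{W(t+b)-W(t)-bW(1)\}}{\sqrt b},\qquad G_b=\frac1{1-b}\int_0^{1-b}\mathbf 1\{\|JW(1)\|\le\|Y_b(t)\|\}\,dt.$$
This is the variable $\widetilde G(b;k)$ of Shao and Politis (2013). We write $F_{n,l}$ and $F_b$ for the distribution functions of $p_{n,l}$ and $G_b$, and also for their laws.

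**Theorem 1.** *Assume (B.1)–(B.3), and fix $b_0\in(0,1/2)$. The following bounds hold for all $n,l$ with $b=l/n\in[b_0,1-b_0]$.*

*(a) For every $\eta>0$ there is a constant $C$ such that*
$$|F_{n,l}(x)-F_b(x)|\le C/n\qquad\text{whenever }\operatorname{dist}(x,\mathcal E(b))\ge\eta.$$

*(b) For every nonempty open interval $I\subset(0,1)$ there is $c>0$ such that $\sup_{x\in I}|F_{n,l}(x)-F_b(x)|\ge c/n$.*

The next theorem identifies the exponent in (1).

**Theorem 2.** *In the setting of Theorem 1, there are $c>0$ and, for every $\beta>0$, a constant $C$ such that*
$$cn^{-1/2}\le\sup_{0\le x\le1}|F_{n,l}(x)-F_b(x)|\le Cn^{-1/2+\beta}.$$
*The factor $n^\beta$ can be replaced by a power of $\log n$ if, for some $\gamma>0$,*
$$E\exp(|X_0|^\gamma)<\infty\quad\text{and}\quad d_m=O(\exp(-m^\gamma)).\tag{4}$$

Let $x_\alpha(b)$ be the $\alpha$ quantile of $G_b$.

**Corollary 1.** *Assume (B.1)–(B.3) and $l/n\to b\in(0,1)$. Suppose that $P(G_b=0)<\alpha<P(G_b<1)$ and that $\alpha$ is not in the finite set $F_b(\mathcal E(b))$. Then*
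$$P\{p_{n,l}\ge x_\alpha(l/n)\}=1-\alpha+O(n^{-1}).$$

For $k=1$ the quantile is free of nuisance parameters, and the left side is the coverage probability of the calibrated symmetric interval. The restriction $\alpha>P(G_b=0)$ is the coverage bound of Huang and Shao (2016).

**Remark 1.** Let $X_t=\mu+\sum_ia_i\varepsilon_{t-i}$, with coefficients decaying faster than any power and centered innovations having all moments. Then (B.1) holds and $D=(\sum_ia_i)(\varepsilon_0-\varepsilon_0')$. So (B.2) holds if $\sum_ia_i$ is nonsingular and $\varepsilon_0$ satisfies Cramér's condition.

Next let $X_t=f(X_{t-1})+\varepsilon_t$ be univariate, with normal errors and $f$ a contraction. Then (4) holds. Given the other innovations, $D$ is a Lipschitz function of $\varepsilon_0$, and it is nonconstant if $f$ is bounded or nondecreasing. Its law then has an absolutely continuous component, which gives (B.2). Thus our results apply to the mean in every model simulated in Section 5.1 of Shao and Politis (2013).

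## 4 Conclusion

The uniform distance (1) understates the accuracy of p-value calibration. It is $n^{-1/2+o(1)}$, while the coverage error at all but finitely many attainable levels is $O(n^{-1})$.

Several questions are not settled here. (1) At the points of $\mathcal E(b)$ inside $(0,1)$ we have only the bound of Theorem 2. (2) We have not removed the subpolynomial factor from that theorem. (3) Our assumptions are stronger than those needed for weak convergence, and they exclude quantiles and trimmed means. (4) We do not treat $b\to0$, the moving block bootstrap, or the estimation of $F_b$ that is needed when $k\ge2$.

## 5 Appendix

The positive constants $C$ and $c$ may change from line to line, including in exponents. They may depend on the model, on a compact subinterval of $(0,1)$ containing $b$, and on parameters declared fixed. For upper bounds we may assume that $n$ is large. We take $\mu=0$ and $\theta=0$, and write $\varphi$ for the standard normal density in any dimension.

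### 5.1 An approximating sequence

Form $X_t^\circ$ by taking $E(X_t\mid\varepsilon_{t-m},\dots,\varepsilon_{t+m})$, replacing it by zero when its length exceeds $m$, and centering. Choose $m=m_n$ as the least integer $m\ge\log n$ for which $E|X_0-X_0^\circ|^2\le n^{-40}$. Then $m=n^{o(1)}$ by (B.1), and $m\le(\log n)^C$ under (4). With additional independent standard normal innovations $\zeta_t$, put
$$\widetilde X_t=X_t^\circ+n^{-5}\zeta_t,\qquad S_j=\sum_{t=1}^j\widetilde X_t,\qquad S_j^\circ=\sum_{t=1}^jX_t^\circ.$$
All estimates below remain valid when this same sequence is used for a sample size in $[n,2n]$.

The *interior* of a time interval $I=(a,a+h]$ consists of the $\varepsilon_t$ with $a+m<t\le a+h-m$ and the $\zeta_t$ with $t\in I$. It affects no $\widetilde X_t$ outside $I$. Given all other innovations, the sum of $\widetilde X_t$ over $I$ has a density $f_h(\cdot\mid w)$. Here $w=(w^-,w^+)$ lists the $2m$ innovations $\varepsilon_t$ around each end of $I$.

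We first show that
$$|E(e^{\mathrm iu'S_h^\circ}\mid w)|\le\exp\{-c(h/m)\min(1,|u|^2)\},\qquad|u|\le n^6,\ h\ge20m.\tag{5}$$
Let $D^\circ$ be the analogue of $D$ for $X^\circ$. Splitting the sum at $|t|=n$ gives $E|D-D^\circ|\le Cn^{-19}$. By (B.2), $1-E\cos(u'D^\circ)\ge c$ for $C\le|u|\le n^6$. The inequality $1-\cos jy\le j^2(1-\cos y)$, for integer $j$, extends this to $1-E\cos(u'D^\circ)\ge c\min(1,|u|^2)$ for all $|u|\le n^6$.

Choose at least $h/(10m)$ sites in $(3m,h-3m]$, more than $4m$ apart, and condition on the innovations at all other times. The modulus of the conditional characteristic function factors over the sites. The factors are iid, are independent of $w$, and have second moment $E\cos(u'D^\circ)$. This proves (5).

If $v'\Sigma v=0$ for some $v\ne0$, then (B.1) makes $\operatorname{var}(v'S_n^\circ)$ bounded. This contradicts (5) with $u$ a small multiple of $v$. So $\Sigma$ is positive definite. The assumptions are invariant under linear changes of coordinates, and from now on we take $\Sigma=I_d$.

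**Lemma 1.** *There is an integer $C_0$ such that, for $m^{C_0}\le h\le2n$,*
$$\sup_sf_h(s\mid w)\le Ch^{-d/2},\qquad\int|f_h(s\mid w)-\psi_h(s\mid w)|\,ds\le m^Ch^{-3/2},$$
*where*
$$\psi_h(s\mid w)=h^{-d/2}\varphi(z)\{1+h^{-1/2}P_1(z;w)+h^{-1}P_2(z;w)\},\qquad z=s/\sqrt h.$$
*The polynomials $P_1$ and $P_2$ are respectively odd and even, and have degree at most six. Their coefficients do not depend on $h$ and are bounded by $m^C$.*

*Proof.* Given $w$, the $X_t^\circ$ are $2m$-dependent and bounded by $2m$. A joint cumulant of order at most four vanishes unless its indices lie within $6m$ of one another. It has its stationary value unless an index is among the first or last $2m$. So for $\nu\le4$ the $\nu$th conditional cumulant tensor of $S_h^\circ$ is
$$h\kappa_\nu+\kappa_\nu^-(w^-)+\kappa_\nu^+(w^+),\tag{6}$$
where the three tensors are free of $h$ and bounded by $m^C$. Also $\kappa_1=0$ and $\kappa_2=I_d+O(n^{-10})$.

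For higher orders we use the following bound of Féray et al. (2016, Chapter 9). If $h$ variables are bounded by $A$ and have a dependency graph of maximal degree $d_*$, then the $\nu$th cumulant of their sum is at most $2^{\nu-1}\nu^{\nu-2}h(d_*+1)^{\nu-1}A^\nu$ in absolute value. For $u'S_h^\circ$ this is at most $\nu!\,h(Cm^2|u|)^\nu$. Summing the cumulant series gives, for $|v|\le m^2$ and $C_0$ large,
$$E(e^{\mathrm iv'S_h/\sqrt h}\mid w)=\exp\{-|v|^2/2+h^{-1/2}a_1(\mathrm iv)+h^{-1}a_2(\mathrm iv)+O(m^Ch^{-3/2})\}.$$
Here $a_1$ has terms of degrees one and three, and $a_2$ has terms of degrees two and four. Define $P_1$ and $P_2$ by Fourier inversion of $e^{-|v|^2/2}\{1+h^{-1/2}a_1+h^{-1}(a_2+a_1^2/2)\}$.

For $m^2<|v|\le n^6\sqrt h$, the characteristic function is at most $e^{-cm^3}$ by (5). Beyond this range the $\zeta_t$ bound it by $\exp(-n^{-10}|v|^2/2)$. Since $m\ge\log n$, both ranges contribute $O(n^{-2})$ to the inversion integral, as does the tail of the expansion.

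Hence, as densities in $z$, $f_h$ and $\psi_h$ differ uniformly by at most $m^Ch^{-3/2}$. This gives the first bound, and the second on $|z|\le m$. Both functions integrate to one, and $|\psi_h|$ has mass $O(n^{-2})$ on $|z|>m$. So the second bound holds on the whole space. ◊

Let $J^+$ be a right inverse of $J$, and put
$$\Phi_n(u)=u+J^+\{\sqrt n\,T(u/\sqrt n)-Ju\},\qquad\lambda_b(v,u)=\sqrt b\,\|J(v-u)\|-\|Ju\|.$$
Write $U=S_n/\sqrt n$, $U_j=(S_{j+l}-S_j)/(b\sqrt n)$ and $\Lambda_j=\lambda_b(\Phi_n(U_j),\Phi_n(U))$. The p-value computed from $\widetilde X$ is then $\tilde p=N^{-1}\sum_j\mathbf 1\{\Lambda_j\ge0\}$.

Let $\mathcal A$ be the event that $|S_i-S_j|\le m^4|i-j|^{1/2}$ for all $0\le i,j\le2n$. Hoeffding's inequality, applied to residue classes modulo $2m+1$, gives $P(\mathcal A^c)\le Cn^{-2}$. On $\mathcal A$, the vectors $U$ and $U_j$ lie in the ball of radius $m^5$, where the derivative of $\Phi_n$ is $I_d+o(1)$. Therefore
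$$|\Lambda_i-\Lambda_j|\le m^5(|i-j|/n)^{1/2}\quad\text{on }\mathcal A.\tag{7}$$

**Lemma 2.** *(a) For all $j$ and $0<\rho\le1$, $P(\mathcal A,\ |\Lambda_j|\le\rho)\le m^C\rho$.*

*(b) For fixed $\xi,\beta>0$, $P(\#\{j:|\Lambda_j|\le n^{-\beta}\}>\xi n)\le Cn^{-2}$.*

*(c) $P(\tilde p\ne p_{n,l})\le Cn^{-2}$.*

*Proof.* Fix an integer $q$ and a small $\xi'>0$, and let $h=\lfloor\xi'n\rfloor$. Take $j_1<\dots<j_q$ at least $h$ apart. Suppose that some interval $I_{q+1}\subset(0,n]$ of length $h$ misses all the windows $(j_i,j_i+l]$. For $i\le q$, put $I_i=(j_i+l-h,j_i+l]$.

Reveal the interiors of $I_1,\dots,I_{q+1}$ last, in this order. The $i$th window sum is the sum over $I_i$ plus a quantity known before step $i$. The same holds for $S_n$ at step $q+1$. By Lemma 1, $(U_{j_1},\dots,U_{j_q},U)$ has a bounded density.

For $|u|\le m^5$, the set $\{v:|v|\le m^5,\ |\lambda_b(\Phi_n(v),\Phi_n(u))|\le\rho\}$ has volume at most $m^C\rho$. Indeed, $\Phi_n$ is injective on this ball with Jacobian near one, $J$ is onto, and $J\Phi_n(v)$ is confined to a norm shell of width $C\rho$. Hence
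$$P(\mathcal A,\ \max_i|\Lambda_{j_i}|\le\rho)\le m^C\rho^q.$$
When $q=1$, a suitable $I_2$ always exists. This proves (a).

For (b), take $\xi'\le\xi/(8q)$ and $I_{q+1}=(0,h]$. Any set of more than $\xi n$ indices contains at least $(\xi n/2)^q/q!$ tuples with $j_1\ge h$ and spacings at least $h$. By Markov's inequality, the probability in (b) is at most $P(\mathcal A^c)+m^Cn^{-q\beta}$. Take $q\ge3/\beta$.

For (c), the partial sums of $X$ and $\widetilde X$ differ by at most $n^{-4}$, except with probability $O(n^{-2})$. If they do and $\mathcal A$ holds, an indicator can change only when $|\Lambda_j|\le n^{-4}$. Apply (a) and sum over $j$. ◊

### 5.2 The limiting distribution

Put $\Xi=\|JW(1)\|$ and $A(y)=(1-b)^{-1}\operatorname{Leb}\{t:\|Y_b(t)\|\ge y\}$, so that $G_b=A(\Xi)$. The variable $\Xi$ is independent of $Y_b$. Its density is bounded, and is positive and continuous on $(0,\infty)$. Write $\iota_b(t)=\mathbf 1\{\|Y_b(t)\|\ge\Xi\}$.

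**Lemma 3.** *(a) $P\{\iota_b(t)\ne\iota_{b'}(t')\}\le C(|t-t'|+|b-b'|)^{1/3}$, and $E|G_b-G_{b'}|\le C|b-b'|^{1/3}$.*

*(b) $G_b$ has no atom in $(0,1)$. For each fixed nonempty open interval $I\subset(0,1)$, $P(G_b\in I)\ge c$.*

*(c) $P(0<G_b\le x)\ge c\sqrt x$ for $0<x\le1$.*

*(d) The map $b\mapsto\mathcal E(b)$ is continuous in the Hausdorff distance.*

*Proof.* (a) For any $\rho>0$, the probability is at most $C\rho+\rho^{-2}E\|Y_b(t)-Y_{b'}(t')\|^2$. The expectation is at most $C(|t-t'|+|b-b'|)$. Optimize over $\rho$. For the second claim, use $G_b=\int_0^1\iota_b((1-b)u)\,du$.

(b) For almost all $(s,t)$, the Gaussian vector $(Y_b(s),Y_b(t))$ is nondegenerate. By Fubini's theorem, almost surely all level sets of $\|Y_b\|$ are null. So $A$ decreases continuously from one to zero. By path continuity it decreases strictly wherever $0<A<1$. Conditioning on $Y_b$ shows that there is no atom in $(0,1)$ and that $P(G_b\in I)>0$. By (a), this probability is lower semicontinuous in $b$, which gives a uniform bound.

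(c) Let $Y^*=\max_t\|Y_b(t)\|$, and choose $C_1$ so that $P(1/C_1\le Y^*\le C_1)\ge3/4$. For $0<t<1-b$, put $h_-=\min(t,b/3)$ and $h_+=\min(1-b-t,b/3)$. The process
$$B(s)=Y_b(t+s)-Y_b(t),\qquad-h_-\le s\le h_+,$$
is a nondegenerate two-sided Brownian motion. It does not involve the increment $W(t+2b/3)-W(t+b/3)$, which enters $Y_b(t)$ with coefficient $(1-b)J/\sqrt b$. Thus $Y_b(t)$ has a bounded density given $B$.

For $y\in\mathbb R^k$, let $v_y$ be a linear functional of dual norm one with $v_y(y)=\|y\|$. If $Y_b(t)=y$ and $Y^*\le\|y\|+\rho$, then $v_y(B(s))\le\rho$ for all $s$. Apply the reflection principle on each side of zero and integrate over $\|y\|\le C_1$. This gives
$$P(Y^*\le C_1,\ \|Y_b(t)\|\ge Y^*-\rho)\le C\rho^2(h_-h_+)^{-1/2}.$$
Integrating over $t$ gives $E\{A(Y^*-\rho);Y^*\le C_1\}\le C_2\rho^2$.

So, with probability at least $1/2$, both $1/C_1\le Y^*\le C_1$ and $A(Y^*-\rho)\le4C_2\rho^2$. Given such a path, and for small $\rho$, the event $Y^*-\rho<\Xi<Y^*$ has probability at least $c\rho$. It implies $0<G_b\le4C_2\rho^2$. This proves (c) for small $x$, and monotonicity gives the rest.

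(d) Continuity is clear where $1/b$ is not an integer. As $b$ tends to $1/R$ from either side, the set (2) tends to $\{i/(R-1):0\le i\le R-1\}=\mathcal E(1/R)$. ◊

### 5.3 Low frequencies

Let $\Delta_{n,l}$ be the signed measure $n(F_{n,l}-F_{l/n})$. A hat denotes a Fourier transform.

**Proposition 1.** *There is an integer $a_0\ge1$ such that, for $C\le n_1\le n$, $l_1=\lfloor bn_1\rfloor$ and all real $\omega$,*
$$|\hat\Delta_{n,l}(\omega)-\hat\Delta_{n_1,l_1}(\omega)|\le C(1+|\omega|)^{a_0}n_1^{-1/13},\qquad|\hat\Delta_{n,l}(\omega)|\le C(1+|\omega|)^{a_0}.$$

*Proof.* Let $g:\{0,1\}^K\to\mathbb C$ satisfy $|g|\le1$. For $j\in\{0,\dots,N-1\}^K$ and $t\in[0,1-b]^K$, put
$$\Pi_{n,l}(j)=Eg\big((\mathbf 1\{\Lambda_{j_i}\ge0\})_{i\le K}\big),\qquad\Pi_b(t)=Eg\big((\iota_b(t_i))_{i\le K}\big),$$
$$\Theta_{n,l}=n\int_{[0,1)^K}\{\Pi_{n,l}(\lfloor Nu\rfloor)-\Pi_b((1-b)u)\}\,du.$$
Suppose that $n\le n'\le2n$ and that $b'=l'/n'$ satisfies $|b-b'|\le1/n$. Use the same sequence $\widetilde X$ for both sample sizes, and put $L=Km$. Steps 1–3 prove
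$$|\Theta_{n,l}-\Theta_{n',l'}|\le L^Cn^{-1/12},\tag{8}$$
with $C$ free of $K$ and $g$. The left side is at most $6n$, so we may assume that $L\le n^{c_0}$ for a constant $c_0$ as small as we wish.

*Step 1: separated windows.* Call $0$, $1$, $t_i$ and $t_i+b$ the cut points. Let $\delta=\delta(t,b)$ be the least distance between two of these $2K+2$ points. We construct a function $\sigma_b(t)$, common to both sample sizes, such that
$$\Pi_{n,l}(j)=\Pi_b(j/n)+n^{-1}\sigma_b(j/n)+O\{L^C(n\delta)^{-3/2}\}\tag{9}$$
whenever $n\delta(j/n,b)\ge n^{1/6}/2$. With derivatives taken in $(t,b)$, it will satisfy
$$|\sigma|+|\nabla\Pi|\le L^C\delta^{-1},\qquad|\nabla\sigma|+|\nabla^2\Pi|\le L^C\delta^{-2}.\tag{10}$$

Fix the order of the cut points. Say that a polynomial of bounded degree in $z\in\mathbb R^{(2K+1)d}$ has *weight* $\nu$ if its coefficients are bounded by $L^C\delta^{-\nu/2}$ and their first derivatives in $(t,b)$ are bounded by $L^C\delta^{-\nu/2-1}$. Such a polynomial has at most $L^C$ terms, and weights add under multiplication.

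Let $\ell_1,\dots,\ell_{2K+1}$ be the spacings of the cut points for $t=j/n$. Let $Z_a$ be the sum of $\widetilde X$ over the $a$th interval, divided by $\sqrt{n\ell_a}$. Given the innovations around the cuts, the $Z_a$ are independent. Multiply the expansions of Lemma 1 and average over those innovations, whose joint law does not depend on the spacings. The density of $Z$ is then within $L^C(n\delta)^{-3/2}$, in total variation, of
$$\varphi(z)\{1+n^{-1/2}Q_1(z)+n^{-1}Q_2(z)\},$$
where
$$Q_1=\sum_a\frac{EP_1(z_a;w_a)}{\sqrt{\ell_a}},\qquad Q_2=\sum_a\frac{EP_2(z_a;w_a)}{\ell_a}+\sum_{a<a'}\frac{E\{P_1(z_a;w_a)P_1(z_{a'};w_{a'})\}}{\sqrt{\ell_a\ell_{a'}}}.$$
Here $Q_\nu$ has weight $\nu$, and $Q_1$ is odd.

We next absorb the nonlinearity of $T$ into the density. A vector $z$ defines a path $y$ on the cut points, starting at zero, with increments $\sqrt{\ell_a}z_a$. Define a second path by
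$$y^*(0)=0,\quad y^*(1)=\Phi_n(y(1)),\quad y^*(t_i)=y(t_i),\quad y^*(t_i+b)=y(t_i)+b\,\Phi_n\Big(\frac{y(t_i+b)-y(t_i)}b\Big).$$
This is well defined because the cut points are distinct. Let $\Psi(z)$ be its vector of normalized increments. By (B.3), on $|z|\le2L$,
$$\Psi(z)=z+n^{-1/2}B_1(z)+n^{-1}B_2(z)+O\{L^C(n\delta)^{-3/2}\},$$
and the same bound holds for the derivative of the remainder. The maps $B_1$ and $B_2$ are homogeneous polynomials of degrees two and three, both of weight one.

On this ball $\Psi$ is within $L^C(n\delta)^{-1/2}=o(1)$ of the identity in $C^1$. So it is injective and its image contains $\{|z|\le L\}$. The region $|z|>L/2$ has mass at most $L^Ce^{-cL^2}$ under the expansions, and can be neglected. Apply the change of variables formula, and expand $\Psi^{-1}$, the Jacobian and the density to second order. The law of $\Psi(Z)$ is then within $L^C(n\delta)^{-3/2}$, in total variation, of $\varphi\{1+n^{-1/2}\bar Q_1+n^{-1}\bar Q_2\}$, where
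$$\varphi\bar Q_1=\varphi Q_1-\operatorname{div}(\varphi B_1),$$
$$\varphi\bar Q_2=\varphi Q_2-\operatorname{div}\{\varphi(B_2+Q_1B_1)\}+\tfrac12\sum_{i,i'}\partial_i\partial_{i'}(\varphi B_{1i}B_{1i'}).$$
Thus $\bar Q_1$ is odd and $\bar Q_2$ has weight two.

Let $g_{t,b}(z)$ be the value of $g$ at the indicators of $\lambda_b(\{y(t_i+b)-y(t_i)\}/b,\,y(1))\ge0$. Then $\Pi_{n,l}(j)=Eg_{t,b}(\Psi(Z))$ and $\Pi_b(t)=\int g_{t,b}\varphi$. Since $g_{t,b}$ is even, the term in $\bar Q_1$ vanishes. This proves (9) with $\sigma_b(t)=\int g_{t,b}\bar Q_2\varphi$.

For (10), pass to the coordinates $y(1)$, $y(t_i)$ and $\{y(t_i+b)-y(t_i)-by(1)\}/\sqrt b$. In these coordinates $g_{t,b}$ does not depend on $(t,b)$. They equal $\Gamma z$ with $\Gamma=\Gamma_0(b)\operatorname{diag}(\sqrt{\ell_a})$, where $\Gamma_0$, its inverse and its first two derivatives are bounded by $L^C$. Hence $|\Gamma^{-1}\nabla^\nu\Gamma|\le L^C\delta^{-\nu}$ for $\nu=1,2$. Differentiating the transformed densities under the integral sign gives (10).

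*Step 2: arbitrary windows.* We claim that
$$|\Pi_{n,l}(j)-\Pi_b(t)|\le L^Cn^{-1/4}\qquad\text{if }\max_i|t_i-j_i/n|\le1/n.\tag{11}$$
Move the $j_i$ one at a time so that all cut points become at least $n^{1/4}$ apart on the original time scale. At each move at most $CKn^{1/4}$ positions are forbidden, so no index need move farther than that. By (7) and Lemma 2(a), $\Pi_{n,l}$ changes by at most $L^Cn^{-3/8}$. By Lemma 3(a), $\Pi_b$ changes by at most $L^Cn^{-1/4}$. Now apply (9) and (10) at the new indices.

*Step 3: averaging.* Write $t=(1-b)u$, and define
$$\tau_b(u)=\sigma_b(t)-\sum_i(\tfrac12-u_i)\,\partial_{t_i}\Pi_b(t),\qquad\delta_0=n^{-5/6},\qquad\mathcal U=\{u:\delta(t,b)\ge\delta_0\}.$$
For every interval $I\subset[0,b)$ we have $\operatorname{Leb}\{u:\delta\in I\}\le CK^2\operatorname{Leb}(I)$. Partition $[0,1)^K$ into the cells on which $j=\lfloor Nu\rfloor$ is constant. On each cell, $nt_i-j_i=Nu_i-\lfloor Nu_i\rfloor-u_i$ lies in $[-1,1]$ and has the same average as $\frac12-u_i$.

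Consider a cell that meets $\mathcal U$. By (9), (10) and Taylor's formula, its contribution to $\Theta_{n,l}$ is the integral over the cell of $\tau_b+O(L^Cn^{-1/2}\delta^{-3/2})$. These errors total at most $L^Cn^{-1/2}\delta_0^{-1/2}=L^Cn^{-1/12}$. The parts of such cells outside $\mathcal U$ have measure at most $CK^2/n$, and $|\tau_b|\le L^C/\delta_0$ there.

The remaining cells have measure at most $CK^2\delta_0$. By (11) they contribute at most $L^Cn^{3/4}\delta_0=L^Cn^{-1/12}$. Therefore
$$\Theta_{n,l}=\int_{\mathcal U}\tau_b(u)\,du+O(L^Cn^{-1/12}).$$
The same argument applies to $\Theta_{n',l'}$, with $\tau_{b'}$ and the same set $\mathcal U$, since $\delta$ changes by $O(1/n)$. By (10), $|\tau_b-\tau_{b'}|\le L^Cn^{-1}\delta^{-2}$ on $\mathcal U$, and this has integral at most $L^Cn^{-1/6}$. This proves (8).

*Step 4: characteristic functions.* Let $K$ now be Poisson with mean $1+\omega^2$, and put $s=1+\mathrm i\omega/(1+\omega^2)$. For every $p\in[0,1]$,
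$$E\{1+(s-1)p\}^K=e^{\mathrm i\omega p},\qquad E|s|^{2K}\le e.$$
Given $K$, take $g(y_1,\dots,y_K)=s^{y_1+\dots+y_K}/|s|^K$. Then
$$|s|^K\Theta_{n,l}=nE\big[\{1+(s-1)\tilde p\}^K-\{1+(s-1)G_b\}^K\mid K\big].$$
Multiply (8) by $|s|^K$ and average over $K$. The Cauchy–Schwarz inequality and Lemma 2(c) give
$$|\hat\Delta_{n,l}(\omega)-\hat\Delta_{n',l'}(\omega)|\le C(1+|\omega|)^{a_0}n^{-1/13}.$$
Sum this along the sample sizes $n_1,2n_1,4n_1,\dots,n$, using window width $\lfloor bn_*\rfloor$ at size $n_*$. This proves the first assertion. Taking $n_1$ constant gives the second. ◊

### 5.4 High frequencies

Fix $\eta>0$ and a smooth function $\chi_0\ge0$ that equals one on $[-\eta/4,\eta/4]$ and vanishes outside $[-\eta/2,\eta/2]$. For $x\in[0,1]$, put $\chi=\chi_0(\cdot-x)$. Multiplying a measure by $\chi$ convolves its Fourier transform with a function that decreases faster than any power, uniformly in $x$.

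**Proposition 2.** *There is $c_1>0$ with the following property. For each fixed $\beta\in(0,1/6]$, if $\operatorname{dist}(x,\mathcal E(b))\ge3\eta/4$, then*
$$|\widehat{\chi F_{n,l}}(\omega)|\le Cn^{-4/3},\qquad n^\beta\le|\omega|\le c_1n.$$

*Proof.* *Step 1: a random partition.* For a column $s\in\{0,\dots,l-1\}$, put
$$V(s)=\#\{i\ge0:\ s+il\le n-l,\ \Lambda_{s+il}\ge0\},$$
so that $N\tilde p=\sum_sV(s)$. The columns form two segments. Those with $s\le nr$ have $R$ entries, and the others have $R-1$.

Let $h=\lfloor n^{1-\beta/4}\rfloor$ and $q=\lceil4/\beta\rceil$. Take the multiples of $h$ that lie in a segment at distance at least $h$ from its ends. Add to each a sum of $q$ uniform variables on $\{0,\dots,\lfloor h/(4q)\rfloor\}$, all independent of one another and of the data. Call the resulting nodes $\mathbf s=(s_1,\dots,s_M)$, where $M\le Cn^{\beta/4}$. Let $\varpi$ be their joint probability mass function.

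A *strip* is a set of columns $(s_a,s_{a+1}]$ with both nodes in the same segment. Call it *safe* if $|\Lambda_{s_a+il}|>\frac12n^{-\beta/9}$ for every entry of column $s_a$. On $\mathcal A$, (7) shows that $V$ equals $V(s_a)$ throughout a safe strip. It also shows that each column of an unsafe strip has an entry with $|\Lambda_j|\le n^{-\beta/9}$.

Consider the pairs $a<a'$ of safe strips in a common segment with $V(s_a)\ne V(s_{a'})$. Let $\mathcal B_{a,a',v}$ be the event that $(a,a')$ is the lexicographically first such pair and $V(s_a)-V(s_{a'})=v$. Here $1\le|v|\le R$. These events are disjoint, and there are at most $Cn^{\beta/2}$ of them. Each is determined by the values of $S_n$ and of the partial sums at the nodes in all rows, without further reference to the positions of the nodes.

Suppose that none of these events occurs. Fix a small $\xi>0$. By Lemma 2(b), outside an event of probability $O(n^{-2})$, $V$ is constant on each segment apart from at most $\xi n+Ch$ columns. If $\xi$ is small enough, then $\tilde p$ is within $\eta/8$ of $\mathcal E(b)$, so $\chi(\tilde p)=0$.

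It therefore suffices to prove, for each $\mathcal B=\mathcal B_{a,a',v}$, that
$$|E(e^{\mathrm i\omega\tilde p};\mathcal B)|\le m^Ch^{-3/2},\qquad\tfrac12n^\beta\le|\omega|\le\pi N/R.\tag{12}$$
Indeed, the sum of these bounds is at most $m^Cn^{-3/2+7\beta/8}\le Cn^{-4/3}$. Choose $c_1$ with $2c_1n\le\pi N/R$. Convolution with the transform of $\chi$, together with Lemma 2(c), then gives the proposition.

*Step 2: the time change.* Call *holes* those intervals $(s_a+il,s_{a+1}+il]$ and $(s_{a'}+il,s_{a'+1}+il]$ that lie in $(0,n]$. Since the two strips are in the same segment, every row contains both of its holes or neither. Let $\mathcal Z$ be the vector of sums of $\widetilde X$ over the holes. Let $\mathcal W$ list, in time order, the innovations that enter $\widetilde X_1,\dots,\widetilde X_n$ and are interior to no hole.

Let $\mathbf e\in\{0,1\}^M$ be the indicator of the nodes $a+1,\dots,a'$. Split the support of $\varpi$ into its intersections with the lines $\{\mathbf s+u\mathbf e:u\in\mathbb Z\}$. Along one line, the two holes in each row have lengths $h_1+u$ and $h_2-u$. Every stretch of time outside the holes keeps its length, and corresponding points in consecutive rows stay $l$ apart. Three facts follow.

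(i) The law of $\mathcal W$ does not depend on $u$. Given $\mathcal W$, the density of $\mathcal Z$ is a product over rows of factors $f_{h_1+u}(\cdot\mid w)f_{h_2-u}(\cdot\mid w')$. The vectors $w$ and $w'$ are the same entries of $\mathcal W$ for every $u$.

(ii) The indicator of $\mathcal B$, the values $V(s_a)$ and $V(s_{a'})$, and the sum of $V$ outside the two strips are functions of $(\mathcal W,\mathcal Z)$ that do not depend on $u$. This holds because every partial sum involved consists of whole holes and of observations outside the holes.

(iii) On $\mathcal A\cap\mathcal B$, the two strips contribute $(h_1+u)V(s_a)+(h_2-u)V(s_{a'})$ to $N\tilde p$. So $N\tilde p=V_0(\mathcal W,\mathcal Z)+vu$, where the function $V_0$ does not depend on $u$.

Let $\Upsilon_u(z\mid\mathcal W)$ be the product in (i) with each $f$ replaced by $\psi$. It has at most $2R+2$ factors. By Lemma 1, up to an error $m^Ch^{-3/2}$, the expectation in (12) equals
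$$\sum_{\text{lines}}E\int\mathbf 1_{\mathcal B}\,e^{\mathrm i\omega V_0/N}\sum_ue^{\mathrm i\omega vu/N}\varpi(\mathbf s+u\mathbf e)\,\Upsilon_u(z\mid\mathcal W)\,dz.\tag{13}$$

*Step 3: summation by parts.* Let $\nabla$ now denote the forward difference in $u$. The mass function of one node is a $q$-fold convolution of uniform laws. For $j\le q$, its $j$th difference therefore has $\ell^1$ norm at most $Ch^{-j}$. By the product rule,
$$\sum_{\text{lines}}\sum_u|\nabla^j\varpi(\mathbf s+u\mathbf e)|\le C(M/h)^j,\qquad j\le q.$$
The formula for $\psi_y$ makes sense for real $y\in[h/2,2h]$, and it gives $\int|\partial_y^j\psi_y|\le Ch^{-j}$. Hence $\int|\nabla^j\Upsilon_u|\,dz\le Ch^{-j}$ for all $u$ within $2q$ of the support.

Also $|1-e^{\mathrm i\omega v/N}|\ge c|\omega|/N$ in the range of (12). Sum by parts $q$ times in (13) and apply Leibniz's rule. The modulus of (13) is then at most
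$$C\Big(\frac{NM}{h|\omega|}\Big)^q\le Cn^{-q\beta/2}\le Cn^{-2}.$$
This proves (12). ◊

### 5.5 Proofs of the theorems

**Proof of Theorem 1.** (a) We may take $x\in[0,1]$. The bounds of Proposition 1 also hold for $\chi\Delta_{n,l}$, by convolution.

We first show that, for each fixed $q$,
$$|\widehat{\chi F_{b'}}(\omega)|\le C(1+|\omega|)^{-q}\qquad\text{if }\operatorname{dist}(x,\mathcal E(b'))\ge7\eta/8.\tag{14}$$
For large $|\omega|$, put $n_1=\lfloor|\omega|^{1/\beta}\rfloor$ and $l_1=\lfloor b'n_1\rfloor$. By Lemma 3(d), Proposition 2 applies to $(n_1,l_1)$. Compare $F_{b'}$ with $F_{l_1/n_1}$ by Lemma 3(a), and the latter with $F_{n_1,l_1}$ by Proposition 1. The left side of (14) is then at most
$$C\big(|\omega|n_1^{-1/3}+|\omega|^{a_0}n_1^{-1}+n_1^{-4/3}\big).$$
A sufficiently small $\beta$ gives (14). In particular, $\chi F_b$ has a bounded continuous density.

Now fix $\beta=1/\{13(a_0+1)\}$. For $n^\beta\le|\omega|\le c_1n$, Proposition 2 and (14) give $|\widehat{\chi\Delta_{n,l}}(\omega)|\le Cn^{-1/3}$. For $C\le|\omega|<n^\beta$, apply this bound at the smaller sample size $n_1=\lfloor|\omega|^{1/\beta}\rfloor$, with $l_1=\lfloor bn_1\rfloor$. Proposition 1 transfers it to sample size $n$:
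$$|\widehat{\chi\Delta_{n,l}}(\omega)|\le Cn_1^{-1/3}+C|\omega|^{a_0}n_1^{-1/13}\le C|\omega|^{-1}.$$
Bounded frequencies are covered by Proposition 1 directly. Hence
$$|\widehat{\chi\Delta_{n,l}}(\omega)|\le C(1+|\omega|)^{-1/3},\qquad|\omega|\le c_1n.\tag{15}$$

Proposition 1 and Fourier inversion also give, for smooth $f$,
$$\Big|\int f\,d\Delta_{n,l}\Big|\le C\max_{j\le a_0+2}\ \sup_{[-1,2]}|f^{(j)}|.\tag{16}$$
Put $s=\int\chi\,d\Delta_{n,l}$, so that $|s|\le C$. The measures
$$M_1=\chi F_{n,l},\qquad M_2=\chi F_b+n^{-1}s\,\varphi(y)\,dy$$
have the same total mass. Use (15) for $|\omega|\ge1$, and (16) with $f(y)=\chi(y)(e^{\mathrm i\omega y}-1)$ for $|\omega|<1$. This gives
$$|\hat M_1(\omega)-\hat M_2(\omega)|\le Cn^{-1}\min(|\omega|,|\omega|^{-1/3}),\qquad|\omega|\le c_1n.$$

We use Esseen's inequality [Petrov (1975), Chapter V]. If $M_1$ is a finite positive measure and $M_2$ is a finite signed measure of the same mass with a continuous density bounded by $B$, then
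$$\sup_y|(M_1-M_2)(-\infty,y]|\le C\int_{-\Omega}^\Omega\frac{|\hat M_1-\hat M_2|}{|\omega|}\,d\omega+\frac{CB}\Omega.$$
With $\Omega=c_1n$, it yields $|\int_{(-\infty,x]}\chi\,d\Delta_{n,l}|\le C$. The function $(1-\chi)\mathbf 1_{(-\infty,x]}$ is smooth, so (16) bounds its integral as well. Adding the two bounds gives $|\Delta_{n,l}(-\infty,x]|\le C$, which is (a).

(b) The points $j/N$ cut $I$ into at most $N$ open intervals, on each of which $F_{n,l}$ is constant. By Lemma 3(b), $F_b$ increases by at least $c/N$ on one of them. ◊

**Proof of Corollary 1.** By Lemma 3(b), $F_b$ is continuous and strictly increasing on $(0,1)$. So $x_\alpha(b)\in(0,1)\setminus\mathcal E(b)$, and Lemma 3(a) gives $x_\alpha(l/n)\to x_\alpha(b)$. By Lemma 3(d), Theorem 1(a) holds in a neighborhood of $x_\alpha(l/n)$, with a fixed $\eta$, for all large $n$. Let $x$ increase to $x_\alpha(l/n)$ in that bound. ◊

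**Proof of Theorem 2.** The function $F_{n,l}$ is constant on $[0,1/(2N)]$. The lower bound therefore follows from Lemma 3(c).

For the upper bound we adapt the construction of Berkes et al. (2014). Call two random paths *close* if they can be coupled so that their uniform distance exceeds $m^C$ with probability $O(n^{-2})$. This relation is transitive. It may also be checked conditionally, because by Strassen (1965) it is equivalent to a family of inequalities that are linear in the two laws.

We use the following consequence of Zaitsev (2002, Theorem 3 and Section 3). Take at most $n$ independent centered vectors $\xi_a\in\mathbb R^d$, with covariance eigenvalues in $[1/2,2]$ and $Ee^{|\xi_a|/\tau}\le2$ for some $\tau\ge1$. Their laws lie in his Bernstein class $\mathcal B_d(8\tau^3)$. They can therefore be coupled with independent centered Gaussian vectors having the same covariances, so that all partial sums differ by at most $C\tau^3\log n$, except with probability $n^{-2}$.

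Cut time into blocks of length $h=m^{C_0}$, increasing $C_0$ if necessary. Let $w_a$ be the $2m$ innovations around time $ah$. Given all the $w_a$, the block sums of $X^\circ$ are independent and bounded by $2mh$, with means and covariances given by (6). Apply Zaitsev's theorem conditionally, after centering and dividing by $\sqrt h$. The partial sums over blocks are then close to those of $N_{a-1}^-+N_a^+$, where the $N_a^\pm$ are conditionally independent and
$$N_a^\pm\sim\mathcal N\big(\kappa_1^\pm(w_a),\ h\kappa_2/2+\kappa_2^\pm(w_a)\big).$$

Regroup these sums into the terms $N_a^++N_a^-$, which are unconditionally iid. The leftover end terms are at most $m^C$, except with probability $O(n^{-2})$. The Gaussian replacement preserved first and second moments. Comparing long run means and variances therefore shows that the new terms have mean zero and covariance $h\kappa_2$. They also satisfy the exponential moment condition with $\tau\le m^C$, so Zaitsev's theorem applies again. Finally, $\kappa_2=I_d+O(n^{-10})$, and the oscillations within blocks and the added noise contribute at most $m^C$, except with probability $O(n^{-2})$. Hence $S_{\lfloor nt\rfloor}$ and $\sqrt n\,W(t)$, $0\le t\le1$, are close.

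Since $|\Phi_n(u)-u|\le m^Cn^{-1/2}$ for $|u|\le m^5$, this coupling gives
$$\big|\Lambda_{\lfloor Nu\rfloor}-\{\|Y_b((1-b)u)\|-\Xi\}\big|\le\rho:=m^Cn^{-1/2},\qquad0\le u<1,$$
except with probability $O(n^{-2})$. On this event, $A(\Xi+\rho)\le\tilde p\le A(\Xi-\rho)$. Given $Y_b$, the set $\{y:A(y)\le x\}$ is a half-line or the whole line, and $\Xi$ has a bounded density. Thus $|P\{A(\Xi\pm\rho)\le x\}-F_b(x)|\le C\rho$ for every $x$. By Lemma 2(c), the distance (1) is at most $m^Cn^{-1/2}$. The bounds on $m$ in Section 5.1 complete the proof. ◊

## References

Berkes, I., Liu, W. and Wu, W. B. (2014) Komlós–Major–Tusnády approximation under dependence. *Annals of Probability*, 42, 794–817.

Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998) *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

Feller, W. (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

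Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016) *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer.

Fournier, N. and Printems, J. (2010) Absolute continuity for some one-dimensional processes. *Bernoulli*, 16, 343–360.

Gonçalves, S. and Vogelsang, T. J. (2011) Block bootstrap HAC robust tests: the sophistication of the naive bootstrap. *Econometric Theory*, 27, 745–791.

Götze, F. and Hipp, C. (1983) Asymptotic expansions for sums of weakly dependent random vectors. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 64, 211–239.

Hall, P. (1988) On symmetric bootstrap confidence intervals. *Journal of the Royal Statistical Society, Series B*, 50, 35–45.

Huang, Y. and Shao, X. (2016) Coverage bound for fixed-b subsampling and generalized subsampling for time series. *Statistica Sinica*, 26, 1499–1524.

Jansson, M. (2004) The error in rejection probability of simple autocorrelation robust tests. *Econometrica*, 72, 937–946.

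Jirak, M. (2016) Berry–Esseen theorems under weak dependence. *Annals of Probability*, 44, 2024–2063.

Kiefer, N. M. and Vogelsang, T. J. (2005) A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. *Econometric Theory*, 21, 1130–1164.

Petrov, V. V. (1975) *Sums of Independent Random Variables*. Springer.

Politis, D. N. and Romano, J. P. (1994) Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics*, 22, 2031–2050.

Shao, X. and Politis, D. N. (2013) Fixed b subsampling and the block bootstrap: improved confidence sets based on p-value calibration. *Journal of the Royal Statistical Society, Series B*, 75, 161–184. Numbering in the text refers to arXiv:1204.1035.

Strassen, V. (1965) The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 423–439.

Sun, Y., Phillips, P. C. B. and Jin, S. (2008) Optimal bandwidth selection in heteroskedasticity-autocorrelation robust testing. *Econometrica*, 76, 175–194.

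Volgushev, S. and Shao, X. (2014) A general approach to the joint asymptotic analysis of statistics from sub-samples. *Electronic Journal of Statistics*, 8, 390–431.

Wu, W. B. (2005) Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102, 14150–14154.

Zaitsev, A. Yu. (2002) Estimates for the strong approximation in multidimensional central limit theorem. *Proceedings of the International Congress of Mathematicians*, Vol. III, 107–116. Theorem 3 is proved in *Theory of Probability and Its Applications*, 45, 624–641, and 46, 490–514 and 676–698.

Zhang, X. and Shao, X. (2013) Fixed-smoothing asymptotics for time series. *Annals of Statistics*, 41, 1329–1349.
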